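# The Asymptotic Minimax Error of Consensus with Noisy Relative Measurements over Switching Rooted Digraphs

Claude

*Autonomous unpublished manuscript*

We determine how closely $n$ first-order agents can agree after $k$ noisy samples of their relative states. The topology follows an unknown deterministic sequence from a given family of digraphs, each containing a spanning tree. For independent Gaussian noises of variance $\sigma^2$, bounded initial states, and labeled agents sharing a clock and a random seed, the minimax mean square disagreement at instant $k$ is $(\rho+o(1))\sigma^2/k$. Here $\rho$ is the value of a finite convex program, and it is the same as for a fixed unknown member of the family. If all digraphs with a spanning tree are allowed, then $\rho=n-1$ for the worst pair of agents. A single protocol without messages reaches almost sure strong consensus and attains the constant outside a sparse random set of instants. In general such exceptions cannot be avoided.

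## 1. Introduction

Consensus protocols let a group of agents agree on a value by local interaction, and they underlie formation control and clock synchronization [1]. With exact measurements, it suffices that a spanning tree appears regularly in the network [2]. With noise, two questions arise: what more must be asked of the network, and how fast can the disagreement decay?

Huang and Manton [3] suppressed the noise by a decreasing step size. Li and Zhang treated balanced time-varying topologies [4] and sampled-data control [5]. Tang, Huang, and Shao [6] proved almost sure strong consensus for every sampling period when each topology is balanced and contains a spanning tree. They asked how the condition on the topology could be weakened [6, Remark 15]. For convergence alone, Huang [7] dispensed with balance by means of ergodic backward products.

The known rates concern this type of algorithm. They include asymptotic normality on fixed graphs [8], improvement by iterate averaging [9], and the best order obtainable by choosing step sizes under balanced switching [10]. On the other side, the error of a centralized estimator is an effective resistance [11], and one-way links can keep distributed algorithms from attaining it [12]. We know of no result giving the best accuracy over all protocols when the digraphs switch and merely contain spanning trees. In that setting the root may change at every instant, and there may be no measurement that all agents ever learn.

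This paper finds that accuracy, including the leading constant, for the sampled-data model of [6] with relative measurements. The agents have labels, unlimited memory, a common clock, and a common random seed. The switching signal is deterministic, and the lower bounds are for Gaussian noise. There are three contributions.

First, we attach a number $\rho$ to every family of digraphs with spanning trees. No protocol has worst-case error below $(\rho-o(1))\sigma^2/k$, even if the topology is fixed and unlimited messages may be sent along its edges.

Second, this bound is attained at any prescribed large instant, under arbitrary switching and without messages (Theorem 12). To first order, therefore, switching costs nothing and balance plays no role. One protocol serves all horizons, apart from a sparse set of instants that cannot be removed in general.

Third, the usual algorithms can be far from optimal. On a strongly connected digraph with $\rho\le 5/2$, every protocol driven by the unweighted sums of neighbor differences has constant at least $((n/2)!)^2/8$.

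Several tools are borrowed. The counting in Lemma 1 is of a kind familiar from noise-free dynamic networks [13], where past topologies are also reconstructed from relayed lists [14]. The program defining $\rho$ is in the spirit of Radner's team problems [15]. Signaling through the control input goes back to Witsenhausen [16], and robots communicating by motion were studied in [17].

We write $\mathbf 1$ for the vector of ones and $J=\mathbf 1\mathbf 1^T/n$. The Euclidean and Frobenius norms are both denoted by $\|\cdot\|$, and $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The pseudoinverse of $A$ is $A^+$. The constant $C$ may change from line to line, but never depends on time, the switching signal, or the sampling period.

## 2. Problem Formulation

### 2.1. Graph Theory

Let $n\ge2$, and let $\mathscr E$ be the set of ordered pairs of distinct nodes in $\{1,\dots,n\}$. A digraph $G$ is identified with a subset of $\mathscr E$. An edge $(j,i)$ means that agent $i$ measures agent $j$, and $j$ is then a neighbor of $i$. A root is a node having a path to every node, and $G$ contains a spanning tree if it has a root. Define the matrix $\Delta\in\mathbb R^{\mathscr E\times n}$ by $(\Delta x)_{(j,i)}=x_j-x_i$.

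Let $A_i(G)$ consist of $i$ and all nodes having a path to $i$. The *view* $G[i]$ is the set of edges of $G$ ending in $A_i(G)$. Anyone holding the neighbor lists of all members of $A_i(G)$ can reconstruct $G[i]$, and can check that it is complete, by following the lists from $i$.

**Lemma 1.** *Let $H_1,\dots,H_m$ be digraphs. At stage $l$, let each agent create a record and receive all records that its neighbors in $H_l$ held at the end of stage $l-1$. For each $i$ there are at most $n-1$ exceptional stages, determined by $i$ and the digraphs, such that for every other stage $l$ the stage-$l$ records of all members of $A_i(H_l)$ reach $i$ by the end of stage $m$.*

*Proof.* Put $K_m=\{i\}$, and let $K_{l-1}$ consist of $K_l$ and the neighbors of its members in $H_l$. By backward induction, whatever a member of $K_l$ holds at the end of stage $l$ reaches $i$. The chain $K_m\subseteq\dots\subseteq K_0$ has at most $n-1$ strict inclusions. If $K_{l-1}=K_l$, then $K_l$ is closed under taking neighbors in $H_l$, so it contains $A_i(H_l)$. □

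### 2.2. Consensus Protocols

The agents obey $\dot x_i=u_i$, with inputs held constant over sampling periods of length $h$. Abbreviating $x_i(kh)$ to $x_i(k)$, we have

$$x_i(k+1)=x_i(k)+hu_i(k),\qquad k=0,1,\dots \tag{1}$$

A *switching signal* is any deterministic sequence $G(0),G(1),\dots$ from a nonempty family $\mathscr P$ of digraphs. For each $e=(j,i)\in G(k)$, agent $i$ observes the label $j$ and

$$z_e(k)=x_j(k)-x_i(k)+w_e(k). \tag{2}$$

We use the following assumptions, where $\sigma>0$.

(A1) The vectors $w(k)\in\mathbb R^{\mathscr E}$ form a martingale difference sequence with conditional covariance at most $\sigma^2I$, and $Ew_e(k)^4\le\mu$ for all $e,k$.

(A1′) The variables $w_e(k)$ are independent $N(0,\sigma^2)$.

(A2) Every $G\in\mathscr P$ contains a spanning tree.

**Definition 2.** A *protocol* specifies $u_i(k)$ as a measurable function of the observations of agent $i$ up to instant $k$ and of a common random seed $\omega$, independent of the noise. It may depend on $i$, $h$, and $\mathscr P$. In a *protocol with messages*, agent $i$ also receives at instant $k$ all data that its neighbors in $G(k)$ collected before $k$. The agents reach *almost sure strong consensus* [3] if all $x_i$ converge almost surely to one random variable $x^*$.

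States are linear between sampling instants, so convergence need only be checked at those instants. Agent $i$ knows its displacement $d_i(k)=x_i(k)-x_i(0)$ and can choose $d_i(k+1)$ freely. It does not know $x_i(0)$; otherwise all agents could simply move to zero.

A *criterion* is a finite set $\mathscr M$ of matrices whose kernels intersect exactly in the span of $\mathbf 1$. The *pairwise criterion* consists of the maps $x\mapsto x_i-x_j$. Another choice is $\{I-J\}$. For fixed $D>0$, the *risk* of a protocol at instant $k$ is

$$r(k)=\sup_{G(\cdot)}\ \sup_{\|x(0)\|_\infty\le D}\ \max_{M\in\mathscr M}E\|Mx(k)\|^2. \tag{3}$$

**Definition 3.** A *correction rule* assigns to each $G\in\mathscr P$ a matrix $F^G\in\mathbb R^{n\times\mathscr E}$, with rows $f_i^G$, such that

(F1) $f_i^G$ vanishes outside $G[i]$, and $f_i^G=f_i^{G'}$ whenever $G[i]=G'[i]$;

(F2) all rows of $I+F^G\Delta$ equal one row vector $q^G$.

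Taking the infimum over correction rules, set

$$\rho=\inf_F\ \max_{G\in\mathscr P,\ M\in\mathscr M}\|MF^G\|^2. \tag{4}$$

Thus, without noise, the move $x\mapsto x+F^Gz$ gives agreement in one step, and each agent's move uses only its view. Since $\Delta\mathbf 1=0$, we have $q^G\mathbf 1=1$.

**Lemma 4.** *Under (A2), correction rules exist and the infimum in (4) is attained. Moreover:*

*(i) If $\mathscr P$ consists of all digraphs with a spanning tree, then $\rho=n-1$ for the pairwise criterion and $\rho=(n^2-1)/6$ for $\{I-J\}$.*

*(ii) If all members of $\mathscr P$ are strongly connected, then for the pairwise criterion $\rho$ is the largest effective resistance between two nodes of a member, each edge being an undirected unit resistor.*

*Proof.* Let $o$ be the root of $G$ with the least label. Give every other node a parent, namely its least neighbor that is closer to $o$. Let $f_i^G$ be the indicator of the resulting tree path from $o$ to $i$. Then $x_i+f_i^G\Delta x=x_o$, which is (F2).

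The roots of $G$ are the nodes of $A_i(G)$ that reach all of $A_i(G)$, and every path ending in $A_i(G)$ lies in $G[i]$. Hence $G[i]$ determines $f_i^G$, which is (F1). We call this the *tree rule*. The infimum is attained because the tuple $(MF^G)_{M,G}$ ranges over a finite-dimensional affine space, on which the objective is coercive.

(i) For the tree rule, $\|f_i^G-f_j^G\|^2$ is the distance between $i$ and $j$ in the undirected tree, which is at most $n-1$. Also
$$\|(I-J)F^G\|^2=\frac1n\sum_{i<j}\|f_i^G-f_j^G\|^2.$$
Deleting a leaf lowers the sum of distances by at most $n(n-1)/2$, so by induction the sum is at most $(n^3-n)/6$. On a directed path, (F1) and (F2) determine every $f_i^G-f_j^G$, and both bounds are equalities.

(ii) All views equal $G$, so (F1) only restricts the support. Let $\Delta_G$ be $\Delta$ with the rows outside $G$ set to zero. Condition (F2) gives $MF^G\Delta_G=-M$, whence $\|MF^G\|\ge\|M\Delta_G^+\|$. Equality holds for the rule $F^G=-\Delta_G^+$. For $Mx=x_i-x_j$, the number $\|M\Delta_G^+\|^2=M(\Delta_G^T\Delta_G)^+M^T$ is the effective resistance. □

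*Remark 5.* If each agent immediately knew its view and all measurements in it, the agents could run
$$x(k+1)=x(k)+\frac1{k+1}F^{G(k)}z(k).$$
This is stochastic approximation with the Laplacian replaced by $I-\mathbf 1q^{G(k)}$. It gives $Mx(k)=k^{-1}\sum_{s<k}MF^{G(s)}w(s)$, and hence risk at most $\sigma^2\rho/k$ for an optimal rule. In reality the data arrive late or never. Lemma 1 will show that very little is missing.

## 3. Main Results

### 3.1. Fixed Topology

We start with the lower bound. Its proof extracts a correction rule from an arbitrary nonlinear protocol.

**Theorem 6.** *Assume (A1′) and (A2). Every protocol, with or without messages, satisfies*

$$r(k)\ge\frac{\sigma^2\rho}{(\sqrt k+C\sigma/D)^2},\qquad k\ge1, \tag{5}$$

*even if only constant signals are allowed in (3). Here $C$ depends only on $\mathscr P$ and $\mathscr M$.*

*Proof.* Let $r$ be the risk at instant $k$ over constant signals; we may assume it is finite. Take $x(0)=\theta$ at random, with independent coordinates of density

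$$D^{-1}\cos^2(\pi t/2D),\qquad |t|\le D. \tag{6}$$

The gradient $S$ of the logarithm of the density of $\theta$ satisfies $E\|S\|^2=n\pi^2/D^2$. Put
$$Y(s)=\Delta\theta+w(s),\qquad \bar w=\frac1k\sum_{s<k}w(s).$$

Run the protocol on every $G\in\mathscr P$ with the same $\theta,\omega,w$, and let $d_i^G$ be the displacement of agent $i$ at instant $k$. We have $z_e(s)=Y_e(s)+(\Delta d(s))_e$, and members of $A_i(G)$ hear only from each other. By induction on time, $d_i^G$ is a function of $\omega$ and the $Y_e(s)$ with $e\in G[i]$ and $s<k$. This function depends on $G$ only through $G[i]$.

For square integrable $X$, define $\ell_e(X)=k\sigma^{-2}E[X\bar w_e]$. Let $\mathscr U_e$ be the vector space of all random variables that are functions of $\theta$, $\omega$, and the noises on edges other than $e$. By independence, $\ell_e$ vanishes on $L^2\cap\mathscr U_e$. It therefore extends to a linear functional on all random variables that vanishes on $\mathscr U_e$. The extension is needed because the displacements themselves may not be integrable.

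Set $F^G_{ie}=\ell_e(d_i^G)$. By the preceding two paragraphs, (F1) holds.

Fix $G$ and a row vector $c$ with $c\mathbf 1=0$, and let $X=cx(k)=c\theta+cd^G$. Since $c$ is a combination of rows of matrices in $\mathscr M$, we have $\|X\|_{L^2}\le C\|c\|\sqrt r$. Also $\ell_e(X)=(cF^G)_e$. The variables $\sqrt k\,\bar w_e/\sigma$ are orthonormal, so Bessel's inequality gives $EX^2\ge\sigma^2\|cF^G\|^2/k$. Summing over the rows of $M$ yields

$$\|MF^G\|\le\sqrt{kr}/\sigma. \tag{7}$$

The gradient in $\theta$ of the logarithm of the joint density of $\theta,Y(0),\dots,Y(k-1)$ is $S+k\sigma^{-2}\Delta^T\bar w$. For fixed $Y$ and $\omega$, the gradient of $X$ is $c$, and the density vanishes on the boundary of the cube. Integration by parts gives
$$E[XS^T]+cF^G\Delta=-c.$$
Consequently,

$$\|c(I+F^G\Delta)\|\le C\|c\|\sqrt r/D. \tag{8}$$

On the linear space defined by (F1), condition (F2) is a linear system, which is consistent by Lemma 4. By (8), its residual at $F$ is at most $C\sqrt r/D$. Hence some correction rule lies within $C\sqrt r/D$ of $F$. Together with (7), this gives $\sqrt\rho\le\sqrt{kr}/\sigma+C\sqrt r/D$, which is (5). □

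To compare with existing algorithms, we need a case of the van Trees inequality.

**Lemma 7** (see [18]). *Let a scalar $\theta$ have density (6). Suppose one observes $\theta a+\xi_s$ for $0\le s<k$, where $a$ is a known vector and the $\xi_s$ are $N(0,\Sigma)$, independent of each other and of $\theta$. Every estimator of $\theta$, randomized or not, has mean square error at least $(ka^T\Sigma^{-1}a+\pi^2/D^2)^{-1}$.*

Say that a protocol is of *Laplacian type* if agent $i$ uses its measurements only through the sums $\sum_jz_{(j,i)}(k)$. With unit edge weights, this covers the protocol of [6] for all step sizes, as well as any filtering or averaging of its iterates.

**Theorem 8.** *Assume (A1′), and let $n=2m\ge4$. There is a strongly connected digraph $G$ such that, for $\mathscr P=\{G\}$ and the pairwise criterion, $\rho\le5/2$, while every protocol of Laplacian type has*

$$\liminf_{k\to\infty}k\,r(k)\ge(m!)^2\sigma^2/8. \tag{9}$$

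*Proof.* We use a variant of the slowly mixing digraphs in [19]. Name the nodes $1,\dots,m,1',\dots,m'$. Node $l$ has the neighbors $1,\dots,l-1$ and $l+1$, where $m+1$ means $m'$. The primed nodes are connected symmetrically. Every node is $m$, is $m'$, or is adjacent to one of them, and two edges join $m$ and $m'$. Lemma 4(ii) gives $\rho\le5/2$.

Define $v$ by $v_{l'}=-v_l$ and $v_l-v_{l+1}=g_l$, where $g_1=1$ and $g_l=l!/2$ for $2\le l\le m$. For $l\ge2$,
$$\sum_{j<l}(v_j-v_l)=\sum_{j<l}jg_j=g_l.$$
Thus, if $L$ is the Laplacian of $G$, then $Lv$ vanishes except for entries $\pm1$ at the nodes $1$ and $1'$. Each of these two nodes has one neighbor.

Take $x(0)=\theta v$, where $\theta$ has density (6) with $D/\|v\|_\infty$ in place of $D$. Adding $Ld(s)$ to the vector of observed sums gives $-\theta Lv$ plus noise with independent coordinates. All displacements are functions of these vectors and the seed, and here $a^T\Sigma^{-1}a=2/\sigma^2$. Since
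$$x_m(k)-x_{m'}(k)=g_m\theta+d_m(k)-d_{m'}(k),$$
Lemma 7 gives (9). □

### 3.2. Time-Varying Topology

From now on $F$ is a correction rule attaining (4), unless stated otherwise. We first allow messages, which gives a bound at every instant.

**Theorem 9.** *Assume (A1) and (A2). Some protocol with messages satisfies $r(k)\le\sigma^2\rho/k+C(\sigma^2+D^2)/k^2$ for all $k\ge1$. If the tree rule is used instead of $F$, then for every switching signal and $\|x(0)\|_\infty\le D$,*

$$E(x_i(k)-x_j(k))^2\le\frac{(n-1)\sigma^2}{k}+\frac{16(n-1)^2D^2}{k^2}. \tag{10}$$

*Proof.* From the messages at instant $s$, an agent can compute its neighbors' displacements. It thus obtains $Y_e(s)=(\Delta x(0))_e+w_e(s)$ on its incoming edges. These numbers and its neighbor list form its record.

Let $\mathscr K_i$ be the set of $s<k$ for which agent $i$ holds, after instant $k-1$, the instant-$s$ records of all of $A_i(G(s))$. This set is deterministic, and by Lemma 1 it omits at most $n-1$ instants. Agent $i$ chooses
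$$d_i(k)=\frac1k\sum_{s\in\mathscr K_i}f_i^{G(s)}Y(s),$$
which it can compute by (F1).

Let $F_s$ be $F^{G(s)}$ with row $i$ set to zero whenever $s\notin\mathscr K_i$. Then
$$x(k)=\frac1k\sum_{s<k}(I+F_s\Delta)x(0)+\frac1k\sum_{s<k}F_sw(s).$$
For all but $n(n-1)$ instants, $M(I+F_s\Delta)=0$ and $\|MF_s\|^2\le\rho$. The first claim follows by orthogonality of martingale differences.

For the tree rule, the difference of two rows of $F_s$ always has squared norm at most $n-1$. The entries $i$ and $j$ of $(I+F_s\Delta)x(0)$ are initial values, and they differ for at most $2(n-1)$ instants. This proves (10). □

Without messages, the records must be conveyed by motions that vanish in the limit, so only a small part of the data can be sent. The agents will relay block averages of their measurements, together with their neighbor lists at a few random instants.

**Theorem 10.** *Assume (A1) and (A2), and fix an integer $p\ge13$. There is a protocol without messages, independent of $\sigma$, $\mu$, $D$, and any horizon, that reaches almost sure strong consensus for every switching signal and every $x(0)$. Moreover, there is a set $\mathscr S$ of instants, determined by the seed, such that for $k\ge1$, $M\in\mathscr M$, and $\|x(0)\|_\infty\le D$,*

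$$\Pr(k\in\mathscr S)\le Ck^{-1/(p+1)},\qquad E\big[\|Mx(k)\|^2\,\big|\,k\notin\mathscr S\big]\le\frac{\sigma^2\rho+Ck^{-1/(2p+2)}}{k}, \tag{11}$$

$$E(x_i(k)-x^*)^2\le Ck^{-1+12/(p+1)}. \tag{12}$$

*The constant $C$ depends only on $\mathscr P,\mathscr M,p,\sigma,\mu,D$.*

We first construct the protocol. Divide the instants into consecutive blocks $m=1,2,\dots$ of lengths $T_m$, where

$$T_m=m^p,\qquad k_m=T_1+\dots+T_m,\qquad \gamma_m=m^6T_m^{-1/2},\qquad R_m=m^m. \tag{13}$$

Let $Q_m$ map a number to a nearest multiple of $1/R_m$ in $[-R_m,R_m]$. The seed supplies the following mutually independent variables.

- Each instant $k$ in a block $m\ge2$ has a *tag* $\lambda(k)$. It takes each of the values $1,\dots,m^5$ with probability $m^{-6}$, and is $0$ otherwise. Put $\lambda(0)=0$ and $\mathscr S=\{k:\lambda(k)\ne0\}$.
- Block $m$ has $m^3$ *probes*, each uniformly distributed over its instants.

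Let $N_e(m)$ be the number of instants of block $m$ at which edge $e$ is present, and put
$$H_m=\{e:N_e(m)\ge T_m/m^2\}.$$
An instant $s$ of the block is *clean* if $G(s)\subseteq H_m$. The fraction of unclean instants is at most $n^2/m^2$.

Agent $i$ keeps a base point $b_i(m)$, stored as an offset from $b_i(1)=x_i(0)$. It also keeps a table with one slot for the record of each agent for each past block. A record for block $l$ consists of $l^3$ neighbor lists and at most $n-1$ labeled values of $Q_l$. The table at the start of block $m$ therefore takes $O(m^4)$ bits. Choose $m_0\ge2$, depending only on $n$, so that it fits into $m^5$ bits for all $m\ge m_0$. In earlier blocks all bits below are sent and read as zero, and the zero word represents the empty table.

In block $m$, agent $i$ proceeds as follows.

*Step 1 (signaling).* It writes its table as bits $\beta_{i,1},\dots,\beta_{i,m^5}$, puts $\beta_{i,0}=0$, and moves so that $x_i(k)=b_i(m)+\gamma_m\beta_{i,\lambda(k)}$.

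*Step 2 (decoding).* At the end of the block, for each $e=(j,i)\in H_m$, it has the $N_e(m)$ numbers

$$z_e(k)+\gamma_m\beta_{i,\lambda(k)}=(\Delta b(m))_e+\gamma_m\beta_{j,\lambda(k)}+w_e(k). \tag{14}$$

For each tag $\nu$, it arranges the earliest numbers with that tag into $m^2$ consecutive groups of size $\lfloor T_m/(2m^{10})\rfloor$. It takes the median of the group means, a device from [20]. It sets $\hat\beta_{j,\nu}=1$ if this median exceeds the median for tag $0$ by more than $\gamma_m/2$. Otherwise, or if there are too few numbers, it sets $\hat\beta_{j,\nu}=0$. It then fills its empty slots from the decoded tables, in the order of the labels, ignoring words that do not encode a table.

*Step 3 (recording).* For each such edge it subtracts $\gamma_m\hat\beta_{j,\lambda(k)}$ from (14), averages over all $N_e(m)$ instants, and applies $Q_m$. Call the result $\zeta_e(m)$. These values and its neighbor lists at the probes form its record for block $m$, which it enters in its table.

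*Step 4 (updating).* For each $l\le m$ and each probe of block $l$, it tries to reconstruct its view at that probe from the table. If it obtains $G[i]$ for some $G\in\mathscr P$, and the table has a value $\zeta_e(l)$ for every $e\in G[i]$, the probe contributes $f_i^G\zeta(l)$. Otherwise the probe contributes zero. With $\varphi_i(l,m)$ the average of these $l^3$ contributions, the agent sets

$$b_i(m+1)=\frac1{k_m}\sum_{l\le m}T_l\big(b_i(l)+\varphi_i(l,m)\big). \tag{15}$$

Call a block *faulty* if some bit is decoded incorrectly in it.

**Lemma 11.** *Under (A1), block $m$ is faulty with probability at most $Cm^52^{-m^2}$.*

*Proof.* It suffices to consider large $m$. Fix $e\in H_m$ and a tag. The number of measurements on $e$ with this tag is binomial with mean at least $T_m/m^8$. By the Chernoff bound, it is too small to fill the groups with probability at most $\exp(-T_m/(8m^8))\le2^{-m^2}$.

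Now condition on a seed for which the groups are filled. Call a group bad if its mean noise has modulus at least $\gamma_m/4$. Each group has size at least $T_m/(4m^{10})$. By Chebyshev's inequality, a group is bad with conditional probability at most $64\sigma^2/m^2\le1/16$, given the earlier noise. Hence at least half of the groups are bad with probability at most $2^{m^2}16^{-m^2/2}=2^{-m^2}$.

If neither event occurs for any tag, all medians have error less than $\gamma_m/4$, and all bits on $e$ are decoded correctly. A union bound over edges and tags finishes the proof. □

*Proof of Theorem 10.* Put $\delta_l=\max_{i,j}|b_i(l)-b_j(l)|$. Whatever the tables contain, $|\varphi_i(l,m)|\le CR_l$. By (15) and induction,

$$|b_i(m)-x_i(0)|\le C\sum_{l<m}R_l\le CR_m/m. \tag{16}$$

Thus there is a deterministic $m_1\ge m_0$ such that $\delta_m\le R_m/2$ for $m\ge m_1$. Let $\tau$ be the least integer at least $m_1$ after which no block is faulty. Lemma 11 gives

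$$\Pr(\tau\ge l)\le C2^{-l^2/2}. \tag{17}$$

A slot for block $l$ is transmitted only in later blocks. For $l>\tau$, every such slot is therefore either empty or correct, and the records for block $l$ spread as in Lemma 1.

Let $\bar w_e(l)$ be the average noise over the measurements on $e$ in block $l$ if $e\in H_l$, and zero otherwise. By (A1), $E\bar w_e(l)^2\le\sigma^2/N_e(l)$ for $e\in H_l$, and $E\|\bar w(l)\|^4\le C$. Define
$$\kappa_l=R_l^{-1}+\|\bar w(l)\|\,1_{\{\|\bar w(l)\|>R_l/2\}},\qquad \eta_l=l^{-3}\sum_{\text{probes }s}\ \sum_{e\in G(s)}|\bar w_e(l)|,$$
and let $\alpha_l$ be the fraction of unclean probes in block $l$. For $l>\tau$ and $e\in H_l$, the value $\zeta_e(l)$ is within $\kappa_l$ of $(\Delta b(l))_e+\bar w_e(l)$. Furthermore,

$$\|\bar w(l)\|_{L^2}\le\frac{Cl}{\sqrt{T_l}},\qquad \|\kappa_l\|_{L^2}\le\frac C{R_l},\qquad \|\eta_l\|_{L^2}\le\frac C{\sqrt{T_l}},\qquad \|\alpha_l\|_{L^2}\le\frac C{l^2}. \tag{18}$$

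The second bound uses the fourth moment. The third follows from Jensen's inequality, because a probe contains $e$ with probability $N_e(l)/T_l$, independently of the noise. The fourth is the second moment of a binomial variable. Note also that $\alpha_l$ is independent of $(\delta_l,\bar w(l))$.

We next separate the main term in (15). With sums over the clean probes of block $l$, let
$$\bar F_l=l^{-3}\sum_sF^{G(s)},\qquad a_l=l^{-3}\sum_sq^{G(s)}b(l)+\alpha_lb_1(l).$$
By (F2),
$$(I+\bar F_l\Delta)b(l)=a_l\mathbf 1+\alpha_l\big(b(l)-b_1(l)\mathbf 1\big),\qquad |a_l-b_1(l)|\le C\delta_l.$$
Define $\varepsilon(l,m)$ by $b(l)+\varphi(l,m)=a_l\mathbf 1+\bar F_l\bar w(l)+\varepsilon(l,m)$. Then (15) becomes

$$b(m+1)=c_m\mathbf 1+\frac{W_m+\Xi_m}{k_m}, \tag{19}$$

where
$$c_m=\frac1{k_m}\sum_{l\le m}T_la_l,\qquad W_m=\sum_{l\le m}T_l\bar F_l\bar w(l),\qquad \Xi_m=\sum_{l\le m}T_l\varepsilon(l,m).$$

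Consider $W_m$ first. Given the seed, it is a sum of martingale differences. Writing a subscript $e$ for a column, we get
$$E\|MW_m\|^2\le\sigma^2\sum_{l\le m}T_l^2\sum_{e\in H_l}\frac{E\|(M\bar F_l)_e\|^2}{N_e(l)}.$$
The column $(M\bar F_l)_e$ is the mean of $l^3$ independent copies of $X_e=(MF^{G(s)})_e1_{\{s\text{ clean}\}}$, where $s$ is uniform on the block. This vector vanishes unless $e\in G(s)$, an event of probability $N_e(l)/T_l\ge l^{-2}$. By the Cauchy–Schwarz inequality,
$$E\|(M\bar F_l)_e\|^2\le\|EX_e\|^2+l^{-3}E\|X_e\|^2\le\Big(1+\frac1l\Big)\frac{N_e(l)}{T_l}E\|X_e\|^2.$$
Since $\sum_e\|X_e\|^2\le\rho$, it follows that

$$E\|MW_m\|^2\le\sigma^2\rho\sum_{l\le m}\Big(1+\frac1l\Big)T_l\le\sigma^2\rho\,(k_m+T_m). \tag{20}$$

The same computation with $I$ in place of $M$ gives $E\|W_m\|^2\le Ck_m$.

To bound $\Xi_m$, fix $i$ and apply Lemma 1 to the deterministic digraphs $H_1,\dots,H_m$. There are three cases.

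(a) If $l\le\tau$, then $|\varepsilon_i(l,m)|\le C(R_l+\|\bar w(l)\|)$ by (16). By Hölder's inequality and (17), the total contribution of these terms has $L^2$ norm at most $C\sum_lT_lR_l2^{-l^2/8}<\infty$.

(b) If $l>\tau$ is exceptional, each probe $s$ contributes either zero or $f_i^{G(s)}\zeta(l)$. Hence $|\varepsilon_i(l,m)|\le C(\delta_l+\eta_l+\kappa_l)$. These blocks lie in a deterministic set of size at most $n-1$.

(c) If $l>\tau$ is not exceptional, every clean probe $s$ contributes $f_i^{G(s)}\zeta(l)$. Indeed, $G(s)\subseteq H_l$ implies $A_i(G(s))\subseteq A_i(H_l)$, so the table has all the required entries. Hence $|\varepsilon_i(l,m)|\le C\kappa_l+C\alpha_l(\delta_l+\|\bar w(l)\|)$.

Combining these cases with (18) and $\sum_{l\le m}\sqrt{T_l}/l\le C\sqrt{T_m}$, we obtain

$$\|\Xi_m\|_{L^2}\le C\sqrt{T_m}+C\max_{l\le m}T_l\|\delta_l\|_{L^2}. \tag{21}$$

Let $U_m=\max_{l\le m}l^{(p+1)/2}\|\delta_l\|_{L^2}$. The maximum in (21) is at most $m^{(p-1)/2}U_m$. Since $k_m$ is of order $m^{p+1}$, equation (19) gives
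$$U_{m+1}\le\max\{U_m,\ C+CU_m/m\}.$$
Using (16) for the initial terms, we conclude that $U_m\le C$. Therefore

$$\|\Xi_m\|_{L^2}\le C\sqrt{T_m},\qquad \|b(m+1)-c_m\mathbf 1\|_{L^2}\le Ck_m^{-1/2}. \tag{22}$$

As $M\mathbf 1=0$, equations (19), (20), and (22) yield
$$k_mE\|Mb(m+1)\|^2\le\sigma^2\rho+Cm^{-1/2}.$$
An instant $k$ of block $m+1$ satisfies $k_m\le k\le(1+C/m)k_m$. Its tag is independent of $b(m+1)$ and is nonzero with probability $1/(m+1)$. If the tag is zero, then $x(k)=b(m+1)$. This proves (11).

Finally, $c_{m+1}-c_m=(T_{m+1}/k_{m+1})(a_{m+1}-c_m)$ has $L^2$ norm at most $Cm^{-1}k_m^{-1/2}$, by (22). These norms are summable. Hence $c_m$ converges almost surely to some $x^*$, with $\|c_m-x^*\|_{L^2}\le Ck_m^{-1/2}$.

The second bound in (22) is also summable, and $\gamma_m\to0$. Thus every $x_i(k)$ tends to $x^*$ almost surely. In block $m$ the signal $x_i(k)-b_i(m)$ has second moment at most $\gamma_m^2/m=m^{11-p}$, which gives (12). □

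We can now identify the optimal accuracy.

**Theorem 12.** *Assume (A1′) and (A2), and let $r^*(k)$ be the infimum of the risk (3) at instant $k$ over all protocols. For every criterion, every $D>0$, and every $h>0$,*

$$\lim_{k\to\infty}k\,r^*(k)=\sigma^2\rho. \tag{23}$$

*The limit is unchanged if messages are allowed, if only constant signals are allowed, or both. For the family of all digraphs with a spanning tree and the pairwise criterion, it equals $(n-1)\sigma^2$.*

*Proof.* Theorem 6 gives the lower bound in the most favorable of the four settings. For the upper bound in the least favorable one, run the protocol of Theorem 10, but omit the signal at the prescribed instant $k$. Then $x(k)$ is the vector of base points, and its risk obeys the bound in (11). The last claim is Lemma 4(i). □

*Remark 13.* Suppose we only require a spanning tree in the union of the topologies over each window $\{sB,\dots,sB+B-1\}$, with $B$ known. The pairwise limit is then $B(n-1)\sigma^2$. For the upper bound, let the agents move only in the last period of each window and keep one measurement per edge, so that each window acts as one instant. For the lower bound, present a directed path once per window and no edges otherwise. The proof of Theorem 6 applies with $k$ replaced by the number of presentations.

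The infimum in Theorem 12 lets the protocol depend on $k$, and Theorem 10 excludes the instants in $\mathscr S$. Without messages, some such concession is necessary.

**Theorem 14.** *Assume (A1′), let $n\ge3$, and let $\mathscr P$ contain the path $1\to2\to\dots\to n$. For the pairwise criterion, every protocol without messages has $\limsup_{k\to\infty}k\,r(k)>(n-1)\sigma^2$.*

*Proof.* Suppose not, and use the constant path topology. Let $x_i(0)=\theta(n-i)/(n-1)$, where $\theta$ has density (6). On each edge, $Y_e(s)=\theta/(n-1)+w_e(s)$. By Lemma 7, no estimator of $\theta$ from $k$ instants has error below $(1-o(1))(n-1)\sigma^2/k$.

The two estimators
$$\hat\theta_k=d_n(k)-d_1(k),\qquad \tilde\theta_k=\frac1k\sum_{s<k}\sum_eY_e(s)$$
attain this bound asymptotically, the first because $\theta-\hat\theta_k=x_1(k)-x_n(k)$. Their average cannot beat it. The parallelogram law therefore gives $\|\hat\theta_k-\tilde\theta_k\|_{L^2}=o(k^{-1/2})$.

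Let $e_*=(n-1,n)$, let $V_s$ be the sum of the noises on the other $n-2$ edges, and put $\psi_s=x_{n-1}(s)-x_1(s)$. Define
$$Z_s=z_{e_*}(s)+\hat\theta_s=\theta+\psi_s+w_{e_*}(s).$$
Agent 1 observes nothing, so $d_1$ depends only on the seed. By induction, $\hat\theta_k$ is a function of $\omega,Z_0,\dots,Z_{k-1}$. The same is true of
$$\Gamma_k=k\hat\theta_k-\sum_{s<k}Z_s=\sum_{s<k}(V_s-\psi_s)+k(\hat\theta_k-\tilde\theta_k).$$

Take $k$ large and $N=\lfloor k/(8n)\rfloor$, and consider the window $k\le s<k+N$. There $E\psi_s^2\le n\sigma^2/k$. Let $V$ be the sum of the $V_s$ over the window, and let $Z$ be the vector of the $Z_s$ in it. Let $\mathscr H$ be generated by $\theta$, $\omega$, and the noise before $k$. Then $V$ is Gaussian, is independent of $\mathscr H$, and has variance at least $N\sigma^2$. Moreover,
$$\|\Gamma_{k+N}-\Gamma_k-V\|_{L^2}\le N\sigma\sqrt{n/k}+o(\sqrt k)\le\tfrac12\sigma\sqrt N.$$

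Thus $V$ can be estimated from $Z$ and $\mathscr H$ with mean square error at most a quarter of its variance. The Gaussian rate-distortion bound [21] shows that the conditional mutual information satisfies $I(V;Z\mid\mathscr H)\ge\frac12\log4$.

On the other hand, $Z_s-\theta$ is the input $\psi_s$ plus Gaussian noise, and this noise is independent of the inputs, $V$, and $\mathscr H$. The Gaussian channel bound [21] gives
$$I(V;Z\mid\mathscr H)\le\sum_s\frac{E\psi_s^2}{2\sigma^2}\le\frac1{16},$$
a contradiction. □

## 4. Examples

Two exact evaluations of (4) show that, unlike switching, one-way links and ignorance of the topology can both raise the optimal constant.

*Example 15.* Let $\mathscr P$ consist of the digraph with edges $(1,2),(1,3),(2,3)$. With the edges in this order, the correction rules are
$$f_1=0,\qquad f_2=(1,0,0),\qquad f_3=(t,1-t,t),\qquad t\in\mathbb R.$$
Put $g(t)=3t^2-2t+1$. The three pairwise costs are $1$, $g(t)$, and $g(1-t)$. Since $g(1/2)=3/4$, the pairwise criterion gives $\rho=1$. Every effective resistance in the triangle is $2/3$. Hence no protocol, even with messages, attains the centralized accuracy.

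*Example 16.* Add a fourth agent to this digraph, using the edge $(1,4)$ to form $G$ and the edge $(2,4)$ to form $G'$. For the criterion $\{I-J\}$, the cost on $G$ is
$$\tfrac14\big(5+2g(t)+g(1-t)\big)=\tfrac14(9t^2-8t+9).$$
The cost on $G'$ is obtained by replacing $t$ with $1-t$. Either digraph alone has $\rho=65/36$.

Agent 3 has the same view in both, so for $\mathscr P=\{G,G'\}$ it must use one value of $t$. The best is $t=1/2$, which gives $\rho=29/16>65/36$. By Theorem 12, arbitrary switching between $G$ and $G'$ causes no further increase.

## 5. Conclusion

For every family of digraphs with spanning trees, the minimax disagreement under Gaussian noise is asymptotic to $\sigma^2\rho/k$, with $\rho$ given by the convex program (4). The constant is unaffected by switching, by the sampling period, and by the absence of messages, and no balance condition is needed.

The bound with messages is explicit at every instant. The protocol without messages uses growing memory and very long blocks, so it establishes the limit but is not a practical design. We have not determined the best constant that such a protocol can maintain at all instants. It also remains open whether the common seed can be removed, and whether (23) holds when the topology reacts to the noise.
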